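\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\B}{\mathbb B}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Uc}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Optimal switching and coupled FBSDEs with oblique reflection, random coefficients and a non-degenerate independent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider forward-backward stochastic differential equations (FBSDEs) whose backward component $Y$ is obliquely reflected and enters the drift and the volatility of the forward component. The coefficients and the terminal time may depend in any adapted way on a Brownian motion $W$. The forward equation does not involve $Z$ and is uniformly non-degenerate with respect to a second, independent Brownian motion. The data are Lipschitz and bounded at $z=0$, and the $i$-th generator involves $Z$ only through $Z_i$.

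We prove existence and uniqueness, without monotonicity or weak coupling, for every bounded terminal time and for unbounded ones with an exponential moment of large enough order. For this class of systems, this carries Delarue's theorem over to random coefficients, which appears to be new even without reflection. The main tool is a Krylov--Safonov estimate for the conditional law of an It\^o process given $W$. On a bounded horizon, it also gives a unique Lipschitz equilibrium value for a switching problem in which the regime controls the drift and the volatility.
\end{abstract}

\noindent{\bf Key Words.} Coupled FBSDEs; Oblique reflection; Optimal switching; Random terminal time; Krylov--Safonov estimate.

\noindent{\bf AMS Subject Classifications.} 60H10, 60H15, 93E20, 35B65.

\section{Introduction}
The subject of this paper is a system of reflected FBSDEs with a random terminal time $\tau$, in which the backward component acts on the forward one. Let $W$ and $B$ be independent Brownian motions, $\bar W=(W,B)$ and $\Lambda=\{1,\dots,d\}$. The forward equation, in $\R^n$, is
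\begin{equation}\label{SDE}
X(t)=x_0+\int_0^{t\wedge\tau}b(s,X,Y)\,ds+\int_0^{t\wedge\tau}\sigma(s,X,Y)\,dW_s+\int_0^{t\wedge\tau}\theta(s,X,Y)\,dB_s ,
\end{equation}
and the backward equation is, for $i\in\Lambda$,
\begin{equation}\label{RBSDE}
\left\{\begin{aligned}
&Y_i(t)=g_i(X(\tau))+\int_{t\wedge\tau}^\tau f_i(s,X,Y,Z_i)\,ds+\int_{t\wedge\tau}^\tau dK_i(s)-\int_{t\wedge\tau}^\tau Z_i\,d\bar W_s,\\
&Y_i(t)\ge\max_{j\ne i}\{Y_j(t)-C_{i,j}\},\qquad
\int_0^\tau\Big(Y_i-\max_{j\ne i}\{Y_j-C_{i,j}\}\Big)dK_i(s)=0 .
\end{aligned}\right.
\end{equation}
Under the integrals the processes are evaluated at time $s$. The coefficients and $\tau$ are random and adapted to $W$. Taking $X=(X_1,\dots,X_d)$ gives each regime its own forward process, with its own drift and volatility.

Equation \eqref{RBSDE} describes the values of an optimal switching problem. On a finite horizon it was solved by Hu and Tang \cite{HT} and by Hamad\`ene and Zhang \cite{HZ}. Other directions of reflection are treated in \cite{CR}. Aazizi and Fakhouri \cite{AF}, whose paper is our starting point, considered random coefficients, one forward process per regime and an unbounded stopping time. In all these works the forward equation does not depend on $Y$.

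Coupled equations have mostly been studied without reflection. They are well posed on short intervals \cite{An}. On long intervals they are well posed under monotonicity or dissipativity conditions \cite{HP,Yin}, and, in the scalar case, under conditions on the signs or sizes of the derivatives \cite{MWZZ}. Ma, Protter and Yong \cite{MPY} for smooth data, and Delarue \cite{De} for Lipschitz data, showed that a non-degenerate noise makes such conditions unnecessary. Their coefficients are deterministic, because they rely on a priori estimates for quasilinear parabolic systems.

With random coefficients the parabolic system becomes a backward stochastic PDE \cite{MYZ}. For such equations there are sup-norm bounds in divergence form \cite{QT}, and Schauder estimates when the coefficients are H\"older continuous in space \cite{LTY}. If the volatility depends on $Y$, one first needs a H\"older estimate that uses no regularity of the leading coefficients. To our knowledge no such estimate was available. It does not follow by fixing the path of $W$, because $\int\sigma\,dW$ cannot be controlled pathwise when $\sigma$ is merely bounded.

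We prove the following results.
\begin{itemize}
\item[(i)] Let an It\^o martingale have bounded coefficients and be uniformly non-degenerate with respect to $B$. Then it spends a definite expected time in every nearby $W$-adapted random set of positive expected volume (Theorem \ref{KS}). This is a conditional form of the theorem of Krylov and Safonov \cite{KS}.
\item[(ii)] Under the boundedness, Lipschitz, non-degeneracy and cost hypotheses (H1)--(H5), the system \eqref{SDE}--\eqref{RBSDE} has exactly one solution if $\tau$ is bounded. More generally, it suffices that $\E e^{\lambda\tau}<\infty$ for a constant $\lambda$ determined by the data (Theorems \ref{existence} and \ref{uniqueness}).
\item[(iii)] Suppose that the regime switches the drift and the volatility of a single state, whose coefficients also depend on the value of the problem. Under the same hypotheses, with $\tau$ bounded and $f$ independent of $z$, there is exactly one bounded Lipschitz equilibrium value (Theorem \ref{switch}).
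\end{itemize}
Unlike \cite{De}, we do not let $b$ depend on $Z$, or $f_i$ on $Z_j$ for $j\ne i$. Non-degeneracy with respect to $W$ would not be enough (Remark \ref{sharp}).

The proof of (i) adapts Mooney's proof \cite{Mo} of the elliptic Krylov--Safonov theorem. He slides paraboloids, as in Savin \cite{Sa}, and needs no covering lemma. We replace the sliding by an optimal stopping problem and use the double envelope of Lasry and Lions \cite{LL}. To pass from H\"older to Lipschitz bounds we use the reflection coupling of Lindvall and Rogers \cite{LR}, in the manner of Priola and Wang \cite{PW}. The continuation in time follows \cite{De,MWZZ}.

Section 2 contains the hypotheses and the local theory. Section 3 gives the a priori estimates and existence. Section 4 gives uniqueness and a verification theorem. Section 5 treats the switched state.

\medskip\noindent{\bf Notations.} $W$ and $B$ have dimensions $p$ and $q$. We denote by $\F=(\Fc_t)$ and $\G=(\Gc_t)$ the augmented filtrations of $\bar W$ and of $W$, and write $\E_t=\E[\,\cdot\,|\Fc_t]$ and $Z_i=(Z_i^W,Z_i^B)$. A \emph{field} is a function of $(t,\omega,x)$ that is measurable for the product of the $\G$-progressive and Borel $\sigma$-fields.

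$S^2$ is the space of continuous $\F$-adapted processes with $\E\sup_t|Y(t)|^2<\infty$, and $A^2$ its subset of nondecreasing processes starting at $0$. $M^2$ is the space of $\F$-progressive processes with $\E\int|Z|^2dt<\infty$. We set
$$\bar Q=\{y\in\R^d:\ y_i\ge y_j-C_{i,j}\text{ for all }i,j\}.$$
We use the maximum norm for $y\in\R^d$, and Euclidean norms for all other vectors and matrices. $\B_r$ is the closed ball of radius $r$ centred at $0$ in $\R^n$, and $|S|$ is the Lebesgue measure of a set $S$.

\section{Preliminaries}
Fix $\beta\ge1$ and $\kappa>0$. We make the following assumptions. For $b,\sigma,\theta,f$ they are required for $t<\tau$, and we set these coefficients equal to zero for $t\ge\tau$.
\begin{description}
\item[(H1)] $\tau$ is a $\G$-stopping time. The functions $b,\sigma,\theta,f_i$ are $\G$-progressive for fixed $(x,y,z)$. For each $x$, $g(x)$ is $\Gc_\tau$-measurable and takes values in $\bar Q$.
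\item[(H2)] $b,\sigma,\theta,f_i,g$ are $\beta$-Lipschitz in each of $x,y,z$.
\item[(H3)] $|b|,|g|\le\beta$, $|\sigma|^2+|\theta|^2\le\beta^2$ and $|f_i(t,x,y,0)|\le u(t)$, where $u\le\beta$ is deterministic and $\int_0^\infty u\,dt\le\beta$.
\item[(H4)] $\theta\theta^\top\ge\kappa I$.
\item[(H5)] $C_{i,j}\ge0$, $C_{i,i}=0$, and $C_{i,j}+C_{j,l}>C_{i,l}$ whenever $i\ne j$ and $j\ne l$.
\item[(H6)] $\E e^{\lambda\tau}<\infty$, where $\lambda=\lambda(n,d,\beta,\kappa)$ is defined in \eqref{lambda}.
\end{description}
If $\tau$ is bounded, (H6) is automatic and any bounded data satisfy (H3) for some $\beta$. The letter $C$ denotes constants that depend only on $n,d,\beta,\kappa$.

A \emph{solution on $[t,s]$} is a quadruple $(X,Y,Z,K)\in S^2\times S^2\times M^2\times A^2$ on that interval which satisfies \eqref{SDE}--\eqref{RBSDE} in differential form, with no initial or terminal value prescribed.

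We recall the result of Hu and Tang \cite{HT}, valid under (H5). Fix a finite horizon $T$, a terminal value $\eta\in L^2(\Fc_T;\bar Q)$, and progressive generators $F_i(s,z)$ that are Lipschitz in $z$, with $F_i(\cdot,0)\in M^2$. Then the reflected equation has a unique solution, and $Y_i(t)=\operatorname{ess\,sup}_\alpha U^\alpha(t)$. Here $\alpha$ ranges over the admissible switching strategies starting from $i$ at time $t$. The process $U^\alpha$ solves the scalar BSDE with generator $F_{\alpha_s}(s,z)$ and terminal value $\eta_{\alpha_T}$ less the switching costs.

For an $\Fc_s$-measurable $\eta\ge0$, let $\Ec_t[\eta]$ be the essential supremum of $\wt\E[\eta|\Fc_t]$ over the Girsanov measures $\wt P$ that give $\bar W$ a drift bounded by $\beta$ on $[t,s]$. Then
\begin{equation}\label{CS}
\Ec_t[\eta]^2\le e^{\beta^2(s-t)}\E_t[\eta^2].
\end{equation}

\begin{Lemma}\label{comp}
Let $\rho\ge t$ be a bounded stopping time. Let $(Y,Z,K)$ and $(Y',Z',K')$ solve reflected equations as above on $[t,\rho]$, with generators $F$ and $F'$, where $F$ is $\beta$-Lipschitz. Then
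$$|Y(t)-Y'(t)|\le\Ec_t\Big[|Y(\rho)-Y'(\rho)|+\int_t^\rho\max_i|(F_i-F_i')(s,Z_i'(s))|\,ds\Big].$$
\end{Lemma}
\begin{proof}
Extend both solutions as constants after $\rho$, with zero generators. The second one also solves the equation with generator $F_i(s,z)+(F_i'-F_i)(s,Z_i'(s))$. For each $\alpha$, linearization in $z$ bounds the difference of the two values $U^\alpha(t)$ by the right-hand side. Now take essential suprema over $\alpha$.
\end{proof}

We apply this to a solution on $[t,s]$, with $F'=0$. The choice $Y'=0$ gives
\begin{equation}\label{bound}
|Y(t)|\le\Ec_t[|Y(s)|]+\beta .
\end{equation}
Since $\bar Q$ is convex, we may also choose $Y'(r)=\E_r[Y(s)]$. If $|Y(s)|\le2\beta$ and $s-t\le1$, this gives
\begin{equation}\label{mean}
|Y(t)-\E_tY(s)|\le\beta\,\Ec_t\Big[\int_t^s(1+|Z'|)\,dr\Big]\le C\sqrt{s-t}.
\end{equation}

\begin{Lemma}\label{local}
For each $L$ there are $\delta_L\in(0,1]$ and $C_L\ge1$ with the following property. Let $0\le s-t\le\delta_L$ and $\chi\in L^2(\Fc_t)$. Let $h:\Omega\times\R^n\to\bar Q$ be bounded, $\Gc_s$-measurable and $L$-Lipschitz in $x$. Then there is exactly one solution on $[t,s]$ with $X(t)=\chi$ and $Y(s)=h(X(s))$. For every solution $(X',Y',Z',K')$ on $[t,s]$,
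\begin{equation}\label{stab}
|Y(t)-Y'(t)|^2\le C_L\big(|\chi-X'(t)|^2+\E_t|Y'(s)-h(X'(s))|^2\big).
\end{equation}
\end{Lemma}
\begin{proof}
Insert $\bar Y\in M^2$ as the $y$-argument of all the coefficients. Solve the forward equation from $\chi$, and then the reflected equation with a terminal value $h(X(s))+e\in L^2(\Fc_s;\bar Q)$. For two sets of inputs, the usual SDE estimate, Lemma \ref{comp} and \eqref{CS} give, for $r\in[t,s]$,
$$\E_t|\Delta Y(r)|^2\le C(1+L^2)\Big(|\Delta\chi|^2+\E_t|\Delta e|^2+\E_t\int_t^s|\Delta\bar Y|^2\Big).$$
Choose $\delta_L$ with $C(1+L^2)\delta_L\le1/2$. For $e=0$ the map $\bar Y\mapsto Y$ is then a contraction of $M^2$. The same inequality, with inputs $Y$ and $Y'$, gives \eqref{stab}.
\end{proof}

\section{Existence}
To iterate Lemma \ref{local} we need a Lipschitz bound on the map $X(t)\mapsto Y(t)$ that does not deteriorate with the horizon. We first prove the estimate on which this bound rests.

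\subsection{A conditional Krylov--Safonov estimate}
Let $\Uc$ be the compact set of pairs $(\sigma,\theta)\in\R^{n\times p}\times\R^{n\times q}$ with $|\sigma|^2+|\theta|^2\le\beta^2$ and $\theta\theta^\top\ge\kappa I$. We call
$$X_t=x+\int_0^t\sigma_s\,dW_s+\int_0^t\theta_s\,dB_s$$
an \emph{elliptic process} if $(\sigma,\theta)$ is $\F$-progressive with values in $\Uc$.

\begin{Theorem}\label{KS}
For each $\mu>0$ there is $c=c(\mu,n,\beta,\kappa)>0$ such that, for every elliptic process with $|X_0|\le1$ and every field $\varphi$ with values in $[0,1]$,
$$\E\int_0^1\!\!\int_{\B_2}\varphi(t,x)\,dx\,dt\ge\mu\quad\Longrightarrow\quad\E\int_0^1\varphi(t,X_t)\,dt\ge c .$$
\end{Theorem}

\begin{proof}
Put $\delta=\E\int_0^1\varphi(t,X_t)\,dt$. We show that the left-hand integral is small when $\delta$ is small.

\medskip\noindent{\bf Step 1. Reduction to finitely many variables.} For $m\ge1$ let
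$$\xi_t=\Big(t,\int_0^te^{-(t-s)}dW_s,\dots,\int_0^te^{-m(t-s)}dW_s\Big)\in\R^{1+mp}.$$
The functions $e^{ks}$, $k\ge1$, are total in $L^2(0,1)$. So for each $r$, the process $W_{r\wedge t}$ is a limit in $L^2(dt\otimes P)$ of functions of $\xi_t$, as $m\to\infty$. The processes $\xi$ therefore generate the $\G$-progressive $\sigma$-field up to $dt\otimes P$-null sets.

We approximate $\varphi$ in $L^1$ of the sum of the two measures in the statement, both of which have a multiple of $dt\otimes P$ as marginal. After halving $\mu$, it suffices to treat fields $\varphi(\xi_t,x)$ with $\varphi\in C_c^\infty((0,1)\times\R^{mp}\times\R^n;[0,1])$. The constant $c$ must not depend on $m$ or on the derivatives of $\varphi$.

The process $\xi$ is Markov, with generator
$$\Lc=\partial_{\xi^0}-\sum_{k=1}^mk\,\xi^k\cdot\nabla_{\xi^k}+\frac12\sum_{j=1}^p\partial_j^2,\qquad\partial_j=\sum_{k=1}^m\partial_{\xi^k_j}.$$
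We write $\E^\xi$ when it starts from $\xi$. It depends affinely on its starting point, with a linear part of norm at most $1$. For $t>0$ its last $mp$ coordinates have a non-degenerate Gaussian law. Define
$$V(\xi,x)=\inf\E^\xi\int_0^\infty\varphi(\xi_s,X'_s)\,ds\in[0,1],$$
where $X'$ ranges over the elliptic processes starting from $x$. This is an infimum of functions with uniformly bounded first and second derivatives. Hence $V$ is Lipschitz and semiconcave in $(\xi,x)$. By dynamic programming \cite{FS,Kr},
\begin{equation}\label{DPP}
V(\xi,x)=\inf\E^\xi\Big[\int_0^h\varphi(\xi_s,X'_s)\,ds+V(\xi_h,X'_h)\Big],\qquad \E V(\xi_t,X_t)\le\delta .
\end{equation}
In particular, if a smooth function $\psi$ touches $V$ from below at a point, then at that point, for some $(\sigma,\theta)\in\Uc$,
\begin{equation}\label{visc}
\Lc\psi+\sum_j\sigma_j\cdot\nabla_x\partial_j\psi+\tfrac12\operatorname{tr}\big((\sigma\sigma^\top+\theta\theta^\top)\nabla_x^2\psi\big)\le0 .
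\end{equation}
Here $\sigma_j$ is the $j$-th column of $\sigma$.

\medskip\noindent{\bf Step 2. Envelopes.} For $a>0$ set
\begin{gather*}
I_a(\xi,y)=\min_x\Big\{V(\xi,x)+\frac a2|x-y|^2\Big\},\qquad
N_a(\xi,y)=\inf_\rho\E^\xi\big[I_a(\xi_\rho,y)+a\rho\big],\\
\wt N_a(\xi,y)=\max_z\big\{N_a(\xi,z)-a|y-z|^2\big\},\qquad w_a=N_{2a}-\wt N_a ,
\end{gather*}
where $\rho$ ranges over the bounded $\G$-stopping times. The functions $I_a,N_a,\wt N_a$ are Lipschitz with values in $[0,1]$. We shall use the identity
\begin{equation}\label{par}
\tfrac12|x-z|^2+\tfrac12|x+z-2y|^2=|x-y|^2+|y-z|^2 .
\end{equation}

For some constant $\Gamma$, the function $I_a-\frac a2|y|^2-\Gamma|\xi|^2$ is concave in $(\xi,y)$, as an infimum of concave functions. The same then holds for $N_a$. Next,
$$N_a(\xi,z)-a|y-z|^2-a|y|^2-\Gamma|\xi|^2=\Big(N_a(\xi,z)-\frac a2|z|^2-\Gamma|\xi|^2\Big)-\frac a2|z-2y|^2$$
is concave in $(\xi,y,z)$, so its maximum over $z$ is concave. Thus $N_a$ and $\wt N_a$ are semiconcave. By Alexandrov's theorem they have second order Taylor expansions almost everywhere.

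By the theory of optimal stopping, $N_a(\xi_s,y)+as$ is a submartingale, and it is a martingale until $N_a=I_a$. The process $\wt N_a(\xi_s,y)+as$ is a supremum of submartingales, hence a submartingale. So, in the sense of distributions,
\begin{equation}\label{drift}
\Lc N_a\ge-a,\qquad\Lc N_a=-a\ \text{ on }\{N_a<I_a\},\qquad\Lc\wt N_a\ge-a .
\end{equation}
Semiconcavity bounds $\Lc N_a$ and $\Lc\wt N_a$ from above by a multiple of $1+|\xi|$. They are therefore locally bounded functions, and they agree almost everywhere with the values given by the Taylor expansions.

By \eqref{par}, $\wt N_a\le I_{2a}$. Optional sampling gives
$$w_a(\xi,y)\ge\inf_\rho\E^\xi\big[(I_{2a}-\wt N_a)(\xi_\rho,y)+a\rho\big].$$
Since $I_{2a}-\wt N_a$ is continuous, we obtain
\begin{equation}\label{wpos}
w_a\ge0,\qquad w_a>0\ \text{ on }\{I_{2a}>\wt N_a\}.
\end{equation}

\medskip\noindent{\bf Step 3. Contact points.} Given $\xi$, call $x$ an \emph{$a$-contact point with vertex $y$} if
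$$N_a(\xi,y)=V(\xi,x)+\frac a2|x-y|^2 .$$
Let $A_a(\xi)$ be the set of $a$-contact points. A point $y$ is a vertex exactly when $N_a(\xi,y)=I_a(\xi,y)$. At a contact point the semiconcave function $V(\xi,\cdot)$ is touched from below by a paraboloid. It is therefore differentiable there, and the vertex $y=x+\nabla_xV/a$ is unique. We need three facts.

(a) \emph{If $x\in A_a(\xi)$, then $\varphi(\xi,x)\le a(1+\beta^2/2)$.} Let $y$ be the vertex. For every elliptic $X'$ starting from $x$,
$$\E^\xi V(\xi_h,X_h')\ge\E^\xi\Big[N_a(\xi_h,y)-\frac a2|X'_h-y|^2\Big]\ge V(\xi,x)-ah-\frac a2\beta^2h .$$
Insert this in \eqref{DPP} and let $h\to0$.

(b) \emph{If $x\in A_a(\xi)$, then $x\in A_{2a}(\xi)$, and $w_a$ vanishes at its $2a$-vertex.} Let $z$ be the $a$-vertex and $y=(x+z)/2$. Omitting $\xi$, we have
$$N_{2a}(y)\ge\wt N_a(y)\ge N_a(z)-a|y-z|^2=V(x)+a|x-y|^2\ge N_{2a}(y),$$
so equality holds throughout.

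(c) \emph{Almost everywhere on $\{N_{2a}=I_{2a}\}$,}
\begin{equation}\label{ABP}
\Lc N_{2a}\le a\beta^2,\qquad I-\frac1{2a}\nabla_y^2N_{2a}\ge\frac{\kappa}{\beta^2+2}\,I .
\end{equation}
Take a point $(\xi,y)$ of this set at which $N_{2a}$ has a second order expansion and $\Lc N_{2a}\ge-2a$. Let $x$ be a contact point with vertex $y$. The function $N_{2a}(\xi,\cdot)-a|x-\cdot|^2$ is maximal at $y$. Hence
$$x=y-\frac1{2a}\nabla_yN_{2a},\qquad H_\eps:=(2a+\eps)I-\nabla_y^2N_{2a}>0\quad(\eps>0).$$
Let $\Pi(\xi',y')$ be the Taylor polynomial of $N_{2a}$ at $(\xi,y)$, less $\frac\eps2|(\xi'-\xi,y'-y)|^2$. Then $\Pi\le N_{2a}$ near $(\xi,y)$. Put
$$\psi(\xi',x')=\max_{y'}\big\{\Pi(\xi',y')-a|x'-y'|^2\big\}=\Pi(\xi',y)-a|x'-y|^2+\tfrac12\ell^\top H_\eps^{-1}\ell ,$$
where $\ell=\nabla_y\Pi(\xi',y)+2a(x'-y)$. The function $\ell$ is affine and vanishes at $(\xi,x)$, and the maximizer is $y+H_\eps^{-1}\ell$. So $\psi$ touches $V$ from below at $(\xi,x)$.

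We apply \eqref{visc}. The last term of $\psi$ is nonnegative and vanishes to second order at $(\xi,x)$. Its second derivatives in the directions driven by $W$ are therefore nonnegative, and we discard them. The directions driven by $B$ contribute $2a^2\operatorname{tr}(\theta\theta^\top H_\eps^{-1})$. Thus
$$\Lc N_{2a}-\tfrac12\eps mp-a\beta^2+2\kappa a^2\operatorname{tr}H_\eps^{-1}\le0 .$$
Letting $\eps\to0$ and using $\Lc N_{2a}\ge-2a$ gives \eqref{ABP}.

\medskip\noindent{\bf Step 4. The envelopes are small.} Fix $a_0>0$ and $\eta\in(0,1/2)$, and put $\Theta(\xi)=\sup_{y\in\B_2}I_{a_0}(\xi,y)/a_0$. We claim that there is $\delta_0(a_0,\eta,n,\beta,\kappa)>0$ such that
\begin{equation}\label{small}
\E\int_0^1\Theta(\xi_t)\,dt\le\eta^3\qquad\text{if }\delta\le\delta_0 .
\end{equation}
We have $I_{a_0}(\xi,y')\le2I_{a_0}(\xi,y)+a_0|y-y'|^2$. Using a finite net, it is therefore enough to make $\E\int_0^1I_{a_0}(\xi_t,y)\,dt$ arbitrarily small for each $y\in\B_2$.

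For $k\ge1$, let $\wt P$ be the Girsanov measure that gives $B$ the drift
$$-k\,\theta^\top(\theta\theta^\top)^{-1}\frac{X-y}{|X-y|}\one_{\{X\ne y\}}$$
on $[0,1]$. This drift is bounded by $k/\sqrt\kappa$. Under $\wt P$ the law of $W$ is unchanged, and $X$ has a drift of size $k$ towards $y$. It\^o's formula for $|X-y|^2$, and then for $|X-y|^3$, gives $\wt\E\int_0^1|X_t-y|^2dt\le C/k$. By \eqref{DPP}, the bound $V\le1$ and the Cauchy--Schwarz inequality,
$$\E\int_0^1I_{a_0}(\xi_t,y)\,dt\le\wt\E\int_0^1\Big(V(\xi_t,X_t)+\frac{a_0}2|X_t-y|^2\Big)dt\le e^{k^2/(2\kappa)}\sqrt\delta+\frac{Ca_0}k .$$
Choosing $k$ and then $\delta_0$ proves the claim. From now on $\delta\le\delta_0$. Since $V\ge0$, we have $I_a\le a\Theta$ on $\B_2$ for every $a\ge a_0$.

\medskip\noindent{\bf Step 5. The contact sets fill the ball.} Let $a\ge a_0$ and define
$$O(\xi)=\{y\in\B_{2-\eta}:w_a(\xi,y)>0\},\qquad S(\xi)=\{y\in O(\xi):N_{2a}(\xi,y)=I_{2a}(\xi,y)\}.$$
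Write $\langle F\rangle=\E\int_0^1tF(\xi_t)\,dt$. The Taylor polynomial of $w_a$ vanishes at density points of $\{w_a=0\}$, so $\Lc w_a=0$ almost everywhere on that set. With \eqref{drift} and \eqref{ABP}, this gives
$$\Lc w_a\le-a\one_O+a(\beta^2+2)\one_S\qquad\text{a.e., for }y\in\B_{2-\eta}.$$
Apply Dynkin's formula to $t\int_{\B_{2-\eta}}w_a(\xi_t,y)\,dy$ on $[0,1]$. It is justified by testing $\Lc w_a$ against the Gaussian density of $\xi_t$. As $0\le w_a\le2a\Theta$ on $\B_2$, \eqref{small} yields
\begin{equation}\label{one}
\langle|O|\rangle\le(\beta^2+2)\langle|S|\rangle+C\eta .
\end{equation}

Call $\xi$ \emph{good} if $\Theta(\xi)\le\eta^2/2$. Fix a good $\xi$ and omit it from the notation. Let $x\in\B_{2-2\eta}\setminus A_a$. The concave function $z\mapsto N_a(z)-\frac a2|x-z|^2$ is nonnegative at $z=x$ and negative for $|z-x|=2\eta$. So it has a maximizer $z$ with $|z-x|<2\eta$, and $y=(x+z)/2$ lies in $\B_{2-\eta}$. By \eqref{par}, $z$ also attains the maximum defining $\wt N_a(y)$. If $x'$ attains the minimum defining $I_{2a}(y)$, then \eqref{par} gives
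$$I_{2a}(y)\ge N_a(z)-\frac a2|x'-z|^2+a|x'-y|^2=\wt N_a(y)+\frac a2|x'-x|^2 .$$
The equality $I_{2a}(y)=\wt N_a(y)$ would force $x'=x$ and $x\in A_a$. Hence $y\in O$, by \eqref{wpos}.

For two such triples, maximality gives $(x_1-x_2)\cdot(z_1-z_2)\ge0$, and so $|x_1-x_2|\le2|y_1-y_2|$. Therefore
\begin{equation}\label{two}
|\B_{2-2\eta}\setminus A_a|\le2^n|O| .
\end{equation}

Now let $y\in S$, and let $x$ be a $2a$-contact point with vertex $y$. Then $a|x-y|^2\le I_{2a}(y)\le a\eta^2$, so $x\in\B_2$. By (b), $x\notin A_a$. For almost every such $y$ we have $x=\nabla\Psi(y)$, where $\Psi(y)=\frac12|y|^2-N_{2a}(y)/(2a)$ is convex. The subgradient image of a set $S$ under a convex function has measure at least $\int_S\det\nabla^2\Psi$ (see \cite[Section 4]{Mc}). By \eqref{ABP}, for almost every good $\xi$,
\begin{equation}\label{three}
|S|\le C\,|\B_2\cap(A_{2a}\setminus A_a)| .
\end{equation}

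By \eqref{small}, the set where $\xi_t$ is not good has $dt\otimes P$-measure at most $2\eta$. Put $\pi_k=\langle|\B_2\setminus A_{2^ka_0}|\rangle$. The contact sets increase with $k$, by (b). Combining \eqref{one}--\eqref{three}, we get
$$\pi_k\le C(\pi_k-\pi_{k+1})+C\eta .$$
Summing over $k<J$ gives $\pi_J\le C(1/J+\eta)$. With (a), we conclude that
$$\Big\langle\int_{\B_2}\varphi\,dx\Big\rangle\le C\big(1/J+\eta+2^Ja_0\big),$$
where $C$ depends only on $n,\beta,\kappa$. On the other hand, the hypothesis of the theorem makes the left side at least $\mu^2/(2|\B_2|)$. Choose $J$, $\eta$ and then $a_0$ so that these two bounds are incompatible. It follows that $\delta>\delta_0$.
\end{proof}

\subsection{A priori estimates}
We use Theorem \ref{KS} through the following contraction property.

\begin{Lemma}\label{contract}
There are $\gamma,\vartheta,r_1\in(0,1)$, depending only on $n,\beta,\kappa$, with the following property. Let $\rho$ be a $\G$-stopping time. Let $v$ be a real field whose $\gamma$-H\"older seminorm in $x$ is at most $H$, and which is $\beta$-Lipschitz in $x$ at times $s\ge\rho$. Let $X,X'$ be It\^o processes starting at time $t$ from $x,x'$. Assume that before $\rho$ they have drifts bounded by $\beta$ and diffusion coefficients in $\Uc$, and that they are constant after $\rho$. If $0<r=|x-x'|\le r_1$, then
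$$\Big|\frac1{r^2}\int_t^{t+r^2}\E_t\big[v(s,X_s)-v(s,X_s')\big]ds\Big|\le\vartheta Hr^\gamma+Cr .$$
\end{Lemma}
\begin{proof}
First let $\rho=\infty$ and let the drifts vanish. By freezing the path of $\bar W$ up to time $t$, translating and rescaling, we may assume that $t=0$, $x=0$ and $r=1$.

Let $\nu_s,\nu_s'$ be $\G$-progressive versions of the conditional laws of $X_s,X_s'$ given $\Gc_s$. Put $D_s=\{d\nu_s/d(\nu_s+\nu'_s)\le1/2\}$. The mass of $\nu_s\wedge\nu'_s$ is $\nu_s(D_s)+\nu'_s(D_s^c)$. One of the fields $\one_D$, $\one_{D^c}$ satisfies the hypothesis of Theorem \ref{KS} with $\mu=|\B_2|/2$. Hence
$$\E\int_0^1(\nu_s\wedge\nu_s')(\R^n)\,ds\ge c>0 .$$
For each $(s,\omega)$, take a maximal coupling of $\nu_s$ and $\nu'_s$. After averaging over $(s,\omega)$, the two coupled points differ with probability at most $1-c$, and their mean distance is at most $1+2\beta$. By H\"older's inequality, the quantity to be estimated is at most $(1-c)^{1-\gamma}(1+2\beta)^\gamma H$. Choose $\gamma$ so small that this is at most $(1-c/2)H$.

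In general, delete the drifts and continue the processes after $\rho$ with a fixed element of $\Uc$. On $\{s<\rho\}$ this changes $v(s,X_s)$ by at most $H(\beta r^2)^\gamma$. On $\{s\ge\rho\}$ the change has conditional mean at most $Cr$. It remains to choose $r_1$ with $2(\beta r_1)^\gamma\le c/4$, and $\vartheta=1-c/4$.
\end{proof}

Assume (H1)--(H5). Fix $T<\infty$ and put $h_T=g\one_{\{\tau\le T\}}$, which takes values in $\bar Q$. Call $t_0\in[0,T]$ \emph{regular} if there is a field $v$ on $[t_0,T]$, Lipschitz in $x$ with a deterministic constant, with the following property. For all $t\in[t_0,T]$ and $\chi\in L^2(\Fc_t)$ there is a solution on $[t,T]$ with $X(t)=\chi$ and $Y(T)=h_T(X(T))$, and every such solution satisfies
\begin{equation}\label{dec}
Y(s)=v(s,X(s))\quad\text{a.s., for each }s\in[t,T].
\end{equation}
Then $X$ solves an SDE with the Lipschitz coefficients $\bar b(s,x)=b(s,x,v(s,x))$, and $\bar\sigma,\bar\theta$ defined likewise. So the solution is unique. By \eqref{bound}, $|v|\le2\beta$. Comparison with a constant solution in Lemma \ref{comp} shows that $v(s,\cdot)=h_T$ on $\{s\ge\tau\wedge T\}$. We extend $v$ and the solutions as constants after $T$.

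In the next two lemmas $t_0$ is regular, and the bounds hold a.s.\ at each time $t\ge t_0$.

\begin{Lemma}\label{holder}
$|v(t,x)-v(t,x')|\le C|x-x'|^\gamma$.
\end{Lemma}
\begin{proof}
Let $H$ be the best deterministic constant in this inequality. It is finite because $v$ is bounded and Lipschitz. Let $r=|x-x'|\le r_1$, and let $X,X'$ be the forward components starting from $(t,x)$ and $(t,x')$. By \eqref{mean} and \eqref{dec},
$$|v(t,x)-\E_tv(s,X(s))|\le Cr\qquad\text{for }s\in[t,t+r^2],$$
and similarly for $x'$. Averaging in $s$ and applying Lemma \ref{contract} to each $v_i$, with $\rho=\tau\wedge T$, gives $|v(t,x)-v(t,x')|\le(\vartheta H+C)r^\gamma$. For $r>r_1$ we use $|v|\le2\beta$. Thus $H\le\max\{\vartheta H+C,\,4\beta r_1^{-\gamma}\}$, and so $H\le C$.
\end{proof}

\begin{Lemma}\label{lip}
$v(t,\cdot)$ is $L_*$-Lipschitz, where $L_*$ depends only on $n,d,\beta,\kappa$.
\end{Lemma}
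\begin{proof}
Let $L$ be the best deterministic Lipschitz constant of $v$.

\emph{A bound on $Z^B$.} Consider a solution satisfying \eqref{dec}, and put $\Delta B=B_{s+h}-B_s$. Since $\Delta B$ is independent of $\Fc_s\vee\Gc_{s+h}$,
$$\E_s\big[(Y_i(s+h)-Y_i(s))\Delta B\big]=\E_s\big[\big(v_i(s+h,X(s+h))-v_i(s+h,X(s))\big)\Delta B\big].$$
The right side has norm at most $\beta Lh(1+\sqrt h)$. Divide by $h$, and let $s$ run over a partition of mesh $h\to0$. The finite variation part of $Y_i$ contributes nothing in the limit, so the left side tends to $Z_i^B$ in $L^1(dt\otimes P)$. Hence $|Z_i^B|\le\beta L$.

\emph{The coupling.} Let $0<\eps<|x-x'|<r_0\le1$, and let $(X,Y,Z,K)$ start from $(t,x)$. Let $X'$ solve the SDE with coefficients $\bar b,\bar\sigma,\bar\theta$ from $(t,x')$, driven by $W$ and by $B'=\int R\,dB$. Here, with $\Delta=X-X'$, we put
$$\rho=\inf\{s\ge t:\ |\Delta_s|\notin(\eps,r_0)\text{ or }s\ge\tau\wedge T\}.$$
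On $[t,\rho)$ we take $R=I-2ee^\top$, where $e$ is the unit vector in the direction of $\bar\theta^\top(\bar\theta\bar\theta^\top)^{-1}(s,X)\Delta$. Elsewhere we take $R=I$. The coefficients are Lipschitz in $X'$ before $\rho$, so $X'$ is well defined. By L\'evy's theorem, $(W,B')$ is an $\F$-Brownian motion.

Before $\rho$, with primes denoting evaluation at $X'$,
$$d\Delta=(\bar b-\bar b')\,ds+(\bar\sigma-\bar\sigma')\,dW+(\bar\theta-\bar\theta')R\,dB+2\bar\theta e\,e^\top dB .$$
The vector $\bar\theta e$ is parallel to $\Delta$ and has length at least $\sqrt\kappa$. By Lemma \ref{holder}, the other diffusion coefficients are at most $C|\Delta|^\gamma$. So for small $r_0$, the quadratic variation of $|\Delta|$ grows at rate at least $\kappa$. Under any measure $\wt P$ in the definition of $\Ec_t$, the drift of $|\Delta|$ is at most $C(1+|\Delta|^{2\gamma-1})$.

If $r_0$ is below a threshold depending only on $n,d,\beta,\kappa$, the process $|\Delta|-|\Delta|^{1+\gamma}$ is at least $|\Delta|/2$, and its drift is at most
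$$C(1+|\Delta|^{2\gamma-1})-\tfrac12\kappa\gamma|\Delta|^{\gamma-1}\le-\tfrac14\kappa\gamma\,r_0^{\gamma-1}.$$
It follows that
\begin{equation}\label{coupling}
\Ec_t[|\Delta_\rho|]\le2|x-x'|,\qquad\Ec_t[\rho-t]\le Cr_0^{1-\gamma}|x-x'| .
\end{equation}

\emph{Conclusion.} The data and $v$ depend only on $W$. By pathwise uniqueness, $X'$ is therefore the forward component of the solution $(X',Y',Z',K')$ from $(t,x')$ built on $(W,B')$, and $Y'=v(\cdot,X')$. By continuity, $|Y-Y'|\le L|\Delta|$ at all times.

With respect to $\bar W$, the integrand of $Y_i'$ is $(Z_i'^W,Z_i'^BR)$. So the difference of generators in Lemma \ref{comp} is at most $\beta(|\Delta|+L|\Delta|+2\beta L)\le C(1+L)$. Considering the three ways in which $\rho$ can occur, we also have
$$|Y(\rho)-Y'(\rho)|\le(4\beta/r_0+\beta)|\Delta_\rho|+L\eps .$$
Apply Lemma \ref{comp} and \eqref{coupling}, and let $\eps\to0$. Since a Lipschitz constant on $\R^n$ is determined by pairs of nearby points,
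$$L\le C/r_0+C(1+L)r_0^{1-\gamma}.$$
Choosing $r_0$ with $Cr_0^{1-\gamma}\le1/2$ completes the proof.
\end{proof}

\subsection{Convergence of the truncated solutions}
Let $\delta_*$ and $C_*$ be the constants of Lemma \ref{local} for $L=L_*$, and set
\begin{equation}\label{lambda}
\lambda=1+6\beta^2+\delta_*^{-1}\log C_* .
\end{equation}

\begin{Lemma}
Under (H1)--(H5), the time $0$ is regular for every $T$.
\end{Lemma}
\begin{proof}
The time $T$ is regular. Suppose that $t_0$ is regular. By Lemma \ref{lip}, we can apply Lemma \ref{local} with $h=v(t_0,\cdot)$ on $[t,t_0]$, for $t\ge(t_0-\delta_*)^+$. Let $v(t,x)$ be the value $Y(t)$ for $\chi=x$. This problem involves only $W$ and the increments of $B$ after $t$. By uniqueness, $v(t,x)$ is $\Gc_t$-measurable.

By \eqref{stab}, $v(t,\cdot)$ has a $\sqrt{C_*}$-Lipschitz version, and $Y(t)=v(t,\chi)$ for every $\chi$. By \eqref{mean}, $|v(t,x)-\E_tv(s,x)|$ is bounded by a constant times $\sqrt{s-t}$. Brownian martingales are continuous, so $t\mapsto v(t,x)$ is continuous in $L^2$ and has a progressive version. Pasting and restricting solutions shows that $(t_0-\delta_*)^+$ is regular. Finitely many such steps reach $0$.
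\end{proof}

Let $v^T$ be the resulting field, and let $(X^T,Y^T,Z^T,K^T)$ be the solution starting from $(0,x_0)$.

\begin{Lemma}\label{trunc}
Assume (H1)--(H6). Let $(X,Y,Z,K)$ be a solution on $[0,T]$ with $X(0)=x_0$, $|Y|\le2\beta$, and $Y(T)=g(X(T))$ on $\{\tau\le T\}$. Then for $S\le T$,
$$\E\sup_{t\le S}|X(t)-X^T(t)|^2+\sup_{t\le S}\E|Y(t)-Y^T(t)|^2\le C_S\,e^{-T}\,\E e^{\lambda\tau},$$
where $C_S$ does not depend on $T$.
\end{Lemma}
\begin{proof}
Put $D(t)=Y(t)-v^T(t,X(t))$. For $0\le s-t\le\delta_*$, apply \eqref{stab} with $h=v^T(s,\cdot)$ and $\chi=X(t)$. This gives $\E|D(t)|^2\le C_*\E|D(s)|^2$. Also $|D(T)|\le2\beta\one_{\{\tau>T\}}$. Hence
$$\E|D(t)|^2\le4\beta^2C_*^{1+T/\delta_*}P(\tau>T)\le Ce^{-T}\E e^{\lambda\tau}.$$
Since $|Y-Y^T|\le L_*|X-X^T|+|D|$, Gronwall's lemma for \eqref{SDE} gives the result.
\end{proof}

\begin{Theorem}\label{existence}
Under (H1)--(H6), the system \eqref{SDE}--\eqref{RBSDE} has a solution in $S^2\times S^2\times M^2\times A^2$, with $|Y|\le2\beta$.
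\end{Theorem}
\begin{proof}
Lemma \ref{trunc} applies to $(X^{T'},Y^{T'})$ for $T'\ge T$. So $(X^T,Y^T)$ converges on every $[0,S]$, in the norms of that lemma, to a pair $(X,Y)$. The limit satisfies \eqref{SDE}, $|Y|\le2\beta$, $Y(t)\in\bar Q$, and $Y(t)=g(X(\tau))$ on $\{\tau\le t\}$.

Solve the reflected equation on $[0,S]$ with terminal value $Y(S)$ and generators $f_i(s,X(s),Y(s),z)$. By Lemma \ref{comp}, its first component is the limit of $Y^T$, so it is a continuous version of $Y$. Its other components $(Z,K)$ are determined by the semimartingale decomposition of $Y$. They therefore do not depend on $S$, and $Z$ and $dK$ vanish after $\tau$.

It remains to check integrability. Apply It\^o's formula to $Y_i^2$ on $[k,k+1]$, and express the increment of $K_i$ through the equation. As $Y$ is bounded,
$$\E_k\Big[\int_k^{k+1}|Z_i|^2ds+|K_i(k+1)-K_i(k)|^2\Big]\le C\one_{\{\tau>k\}}.$$
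By (H6), $\sum_kP(\tau>k)^{1/2}<\infty$. Hence $Z\in M^2$ and $K\in A^2$. Finally $X\in S^2$, by (H3) and $\E\tau^2<\infty$.
\end{proof}

\section{Uniqueness and verification theorem}
A strategy $\alpha=(\tau_k,\zeta_k)$ consists of nondecreasing $\F$-stopping times $\tau_k$ and $\Fc_{\tau_k}$-measurable regimes $\zeta_k\in\Lambda$, with a.s.\ finitely many switches. We write $\alpha_s$ for the regime at time $s$, and $A^\alpha=\sum_{k\ge1}C_{\zeta_{k-1},\zeta_k}$ for the total cost.

\begin{Theorem}\label{uniqueness}
Under (H1)--(H6), the solution of \eqref{SDE}--\eqref{RBSDE} is unique in $S^2\times S^2\times M^2\times A^2$. If $f$ does not depend on $z$, then
$$Y_i(0)=\max_\alpha\E\Big[g_{\alpha_\tau}(X(\tau))+\int_0^\tau f_{\alpha_s}(s,X(s),Y(s))\,ds-A^\alpha\Big],$$
where $\alpha$ ranges over the strategies on $[0,\tau]$ with $\zeta_0=i$.
\end{Theorem}
\begin{proof}
Take any solution in this space. By \eqref{bound},
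$$|Y(t)|\le2\beta+\Ec_t\big[|Y(T)|\one_{\{\tau>T\}}\big].$$
The Girsanov densities have conditional $L^4$ norms at most $e^{3\beta^2T/2}$. So the last term has expectation at most $e^{3\beta^2T/2}\|Y\|_{S^2}P(\tau>T)^{1/4}$, which tends to $0$ because $\lambda>6\beta^2$. Hence $|Y|\le2\beta$. Lemma \ref{trunc} now shows that $(X,Y)$ is the limit of $(X^T,Y^T)$. This determines $(X,Y)$, and hence $(Z,K)$.

For the second statement, paste the equations \eqref{RBSDE} along $\alpha$. The difference between $Y_i(0)$ and the random variable under the expectation is
$$\int_0^\tau dK_{\alpha_s}(s)+\sum_{k\ge1}\big(Y_{\zeta_{k-1}}(\tau_k)-Y_{\zeta_k}(\tau_k)+C_{\zeta_{k-1},\zeta_k}\big)-\int_0^\tau Z_{\alpha_s}\,d\bar W_s .$$
The last term has mean zero and the first two are nonnegative. They vanish for the strategy that, before $\tau$, switches to a maximizing regime whenever the current component meets its obstacle. This strategy makes finitely many switches. Otherwise some cycle of regimes would recur infinitely often, and the continuity of $Y$ on $[0,\tau]$ would force its total cost to be zero, contrary to (H5).
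\end{proof}

\begin{Remark}
An infinite horizon is covered when the coefficients decay. Let $w>0$ be deterministic with $\int_0^\infty w\,dt<\infty$. Suppose that $g$ and the functions
$$b/w,\qquad\sigma/\sqrt w,\qquad\theta/\sqrt w,\qquad f_i(t,x,y,\sqrt w\,z)/w$$
are bounded at $z=0$, and that (H1), (H2), (H4), (H5) hold for them. The time change $t\mapsto\int_0^tw\,ds$ makes the horizon bounded. So existence and uniqueness hold for every $\G$-stopping time $\tau\le\infty$, with a terminal value that need not vanish on $\{\tau=\infty\}$.
\end{Remark}

\begin{Remark}\label{sharp}
Uniqueness can fail in each of the following ways, already for $n=d=1$, where there is no reflection. Let $x_0=0$ and $\phi(y)=(-1)\vee(y\wedge1)$.

(i) \emph{Non-degeneracy in $W$ does not replace (H4).} Take $\tau=1$, $dX=\phi(Y)\,dt+dW$, $f=0$ and $g(x)=\phi(x-W_1)$. Every constant $Y\in[-1,1]$ gives a solution.

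(ii) \emph{The terminal time may not depend on $B$.} Take $dX=\phi(Y)\one_{\{t\le1\}}dt+dB$, $f=0$ and $\tau=\inf\{t\ge1:B_t\in\eps\mathbb Z\}$. Let $g$ be $1$-Lipschitz and $\eps$-periodic, with $g(x)=x$ for $|x|\le\eps/4$. Every constant $Y$ with $|Y|\le\eps/4$ gives a solution, although (H6) holds for small $\eps$.

(iii) \emph{An exponential moment of small order does not replace (H6).} Take $X=B$, $f=z^W$, $g=0$, and let $\tau$ be the first zero of $U_t=1+W_t-t/2$. Then $\E e^{\tau/8}<\infty$, and both $Y=0$ and $Y(t)=1-e^{-U_{t\wedge\tau}}$ are solutions.
\end{Remark}

\section{Application to optimal switching of drift and volatility}
In Theorem \ref{uniqueness} the strategy does not act on $X$. We now let it switch the coefficients of a single state. The resulting process is not in general obtained by pasting $d$ fixed forward processes, so this problem needs a separate argument.

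Let $\tau\le T<\infty$. For each $i\in\Lambda$ let $(b_i,\sigma_i,\theta_i)$ be forward coefficients, and let $f$ be independent of $z$. Let $\mathcal V$ be the set of bounded $\R^d$-valued fields on $[0,T]$ that are Lipschitz in $x$ with a deterministic constant, modifications being identified. Given $v\in\mathcal V$, a bar again denotes the substitution $y=v(s,x)$.

For a strategy $\alpha$ on $[t,T]$ with a bounded number of switches, set
\begin{gather*}
dX^\alpha=\bar b_{\alpha_s}(s,X^\alpha)\,ds+\bar\sigma_{\alpha_s}(s,X^\alpha)\,dW+\bar\theta_{\alpha_s}(s,X^\alpha)\,dB,\qquad X^\alpha(t)=x,\\
J(t,x,\alpha)=\E_t\Big[g_{\alpha_T}(X^\alpha(T))+\int_t^T\bar f_{\alpha_s}(s,X^\alpha)\,ds-A^\alpha\Big].
\end{gather*}
Since $g$ takes values in $\bar Q$, nothing is gained by switching after $\tau$. Let $(\Phi v)_i(t,x)$ be the essential supremum of $J(t,x,\alpha)$ over these strategies with $\zeta_0=i$. We call $v$ an \emph{equilibrium value} if $\Phi v=v$, that is, if $v$ is the value of the switching problem that it generates.

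\begin{Theorem}\label{switch}
Let $\tau$ be bounded, let $f$ be independent of $z$, and let (H1)--(H5) hold for each $(b_i,\sigma_i,\theta_i)$. Then there is exactly one equilibrium value in $\mathcal V$. Its Lipschitz constant is bounded in terms of $n,d,\beta,\kappa$.
\end{Theorem}
\begin{proof}
{\bf Step 1. Properties of $\Phi$.} Delay each switching time to the next point of a deterministic grid $(t_k)$. By stability of SDEs, the change in $J$ tends to $0$ in $L^1$ with the mesh. So $\Phi v$ is the increasing limit of the values $V$ on refining grids. These are given by the backward induction
$$V_i(t_k,x)=\max_j\Big\{\E\Big[\int_{t_k}^{t_{k+1}}\bar f_j(s,X^j)\,ds+V_j\big(t_{k+1},X^j(t_{k+1})\big)\,\Big|\,\Gc_{t_k}\Big]-C_{i,j}\Big\},$$
where $X^j$ starts from $(t_k,x)$ and stays in regime $j$. The same induction is valid if $B$ is replaced by any $B'$ such that $(W,B')$ is an $\F$-Brownian motion.

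Consequently, $\Phi v$ is $\G$-adapted, is unchanged by such a replacement, and satisfies the dynamic programming principle at deterministic times. It is Lipschitz in $x$, takes values in $\bar Q$, is bounded by $2\beta$, and equals $g$ after $\tau$. As $\Phi v\in\bar Q$, dynamic programming gives, for $s\ge t$ and $\zeta_0=i$,
\begin{equation}\label{sub}
\begin{aligned}
J(t,x,\alpha)&\le\E_t(\Phi v)_i(s,X^\alpha(s))+\beta(s-t),\\
(\Phi v)_i(t,x)&\ge\E_t(\Phi v)_i(s,X^i(s))-\beta(s-t).
\end{aligned}
\end{equation}
As in Section 3.3, it follows that $\Phi v$ is continuous in $t$ in $L^2$ and has a progressive version.

\medskip\noindent{\bf Step 2. Short intervals.} Suppose that an equilibrium value is known on $[t_0,T]$, and is $L_0$-Lipschitz at time $t_0$. Let $L\ge2L_0+1$. Consider the fields on $[t_0-\delta,t_0]$ that are bounded by $2\beta$ and $L$-Lipschitz, with the complete distance $\|v-v'\|=\sup_{t,x}\|v(t,x)-v'(t,x)\|_{L^\infty}$. SDE estimates, which are uniform in $\alpha$, give
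$$\operatorname{Lip}(\Phi v)\le\big(L_0+\beta(1+L)\delta\big)e^{C(1+L^2)\delta},\qquad\|\Phi v-\Phi v'\|\le C'_L\sqrt\delta\,\|v-v'\| .$$
For $\delta$ small in terms of $L$, the map $\Phi$ is a contraction of this set. This extends the equilibrium value to $[t_0-\delta,T]$. Since $L$ may be taken arbitrarily large, it also proves uniqueness in $\mathcal V$. It remains to bound the Lipschitz constant of an equilibrium value $v$ on $[t_0,T]$, independently of $t_0$.

\medskip\noindent{\bf Step 3. A priori bounds.} Let $H$ be the $\gamma$-H\"older constant of $v$. Use the first line of \eqref{sub} at $x$ and the second at $x'$, average in $s$, and apply Lemma \ref{contract}. For $r=|x-x'|\le r_1$ and $\zeta_0=i$,
$$J(t,x,\alpha)-v_i(t,x')\le(\vartheta H+C)r^\gamma .$$
Taking the supremum over $\alpha$ gives $H\le C$, as in Lemma \ref{holder}.

Next fix $\alpha$ with $\zeta_0=i$, and start two states from $x$ and $x'$ with this same strategy. Couple them as in Lemma \ref{lip}, using at each time the coefficients of the regime $\alpha_s$. These coefficients are H\"older continuous with constant $C$. So \eqref{coupling} holds for some $r_0$ depending only on $n,d,\beta,\kappa$. By Step 1, the conditional payoff of the second state is at most $v_i(t,x')$.

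The two states pay the same switching costs. Before $\rho$ their running rewards differ by at most $2\beta(\rho-t)$. Given $\Fc_\rho$, the remaining expected rewards differ by at most $4\beta$ if $|\Delta_\rho|=r_0$, and by at most $\beta|\Delta_\rho|$ if $\rho\ge\tau$. If $|\Delta_\rho|=\eps$, they differ by at most $\eps$ times a constant depending on $v$ and $T$. Using \eqref{coupling} and letting $\eps\to0$, we obtain
$$J(t,x,\alpha)-v_i(t,x')\le C|x-x'|\qquad\text{for }|x-x'|<r_0 .$$
Hence $v$ is $C$-Lipschitz, and finitely many applications of Step 2 reach time $0$.
\end{proof}

\end{document}
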